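# A square-root law limits the number and lifetime of memories sustained by leaky plasticity, and Hebbian circuits attain it at weak coupling and high load

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synaptic variable that decays can hold a lasting memory only if neural activity keeps rewriting it. Barzon, Busiello and Nicoletti showed that this loop makes a small circuit bistable and sensitive to stimulus order, when the neural timescale $\tau$ is infinitely shorter than the plasticity timescale $\tau_p$. Here we ask how far the mechanism can be pushed. We consider rate populations with white noise of strength $D$, and any number of plastic variables that relax linearly toward a function of the activity. We prove that $M$ separated memory states, held for a time $T$ by currents of power $P$, obey
$$\sqrt{\ln M}+\sqrt{\ln\lfloor T/\tau_f\rfloor}\le\sqrt{P\tau_f/(4D\tau)}+2,$$
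where $\tau_f=\tau_p\ln K$ and $K$ is the dynamic range of the states. For linear circuits with polynomial rules, in the limit of weak plastic couplings, $\tau_f$ on the right can be replaced by $2\tau_p$ to leading order. This constant is optimal. In that limit, a Hebbian rule with normalized weights attains the bound at every load between one quarter of capacity and capacity. At finite separation, with $\ln^4N\le\tau_p/\tau\le N^\alpha$ and $\alpha<1$, the same rule lets $N$ populations retain order $N\tau_p/\tau$ bits about the ordering of a sequence for a polynomially long time. This matches the general bound up to a constant factor.

## I. Introduction

Neural circuits must preserve information for much longer than their components take to relax. Synaptic theories of working memory place this information in plastic connections [2]. If those connections decay, they have to be refreshed by the same noisy activity that they shape.

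Barzon, Busiello and Nicoletti [1] studied a minimal loop of this kind, with two linear stochastic populations and one leaky Hebbian gain. They found that the gain becomes bistable, so that activity carries information on the order of past stimuli. The revised version of their paper suggests raising this information with more plastic variables. Their solution assumes infinite timescale separation. Plasticity then sees exact averages, and every stable state lasts forever. The solution therefore cannot say how many states a given separation supports, or for how long.

Related questions have been answered in other settings. Mi, Katkov and Tsodyks [3] estimated that the number of items in a synaptic working-memory model grows with a ratio of synaptic to neural time constants. Wei and Koulakov [4] showed that noise correlations can rehearse decaying synapses. Burak and Fiete [5] bounded diffusion along continuous attractors by Fisher information. Channel-coding limits have been derived for graded persistent activity [6] and for continuously repaired binary memories [7]. To our knowledge, there has been no joint bound on number and lifetime that covers all leaky plasticity rules, and no rule has been shown to be optimal.

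We supply both, by treating the circuit as sending a message to itself through its own noise. The square-root form is that of the classical sphere-packing exponent of the wideband Gaussian channel, which orthogonal signals attain at high rates [8, 9]. What is new is that this exponent governs the lifetime of plasticity-induced states, that the effective block length at weak coupling is $2\tau_p$, and that a Hebbian circuit realizes it.

Section II summarizes the findings and Section III defines the model. Section IV treats finite timescale separation, and Section V the weak-coupling limit. Section VI discusses what remains open. Proofs are in the appendices.

## II. Main results

The resource behind plasticity-induced multistability is the signal-to-noise ratio of the synaptic currents, multiplied by $\tau_p/\tau$. It must be divided between stored information and the logarithm of the lifetime, and the square roots of these two quantities add (Result 1). At fixed power and dynamic range, additional plastic variables do not relax the bound.

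Within this limit there is much room above the single bit of a bistable gain. With one Hebbian variable per synapse and polynomial timescale separation, each population can retain order $\tau_p/\tau$ bits about stimulus order (Result 2).

At weak coupling we identify the constant (Result 3). We then show that, at high load, no polynomial rule has a better leading lifetime exponent than the product of pre- and postsynaptic activity (Result 4).

## III. Model

We consider activities $x\in\mathbb R^N$ and plastic variables $\gamma\in\mathbb R^n$ obeying
$$\tau\,dx=[-x+h(t)+u]\,dt+\sqrt{2D\tau}\,dW,\qquad \tau_p\dot\gamma=-\gamma+F(x).\tag{1}$$
Here $W$ is a standard Brownian motion and $h$ is the external input. The recurrent current $u$ may be any function of the state, or any non-anticipating process. We call rules of the form (1) *leaky*. The Hebbian model of Ref. [1], with unit decay rates, is the case $N=2$, $n=1$, $u=\hat A(\gamma)x$ and $F=p\,x_Ex_I$.

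We write $R=\tau_p/\tau>1$. Logarithms are natural and $|\cdot|$ is the Euclidean norm.

Memories are $M\ge2$ disjoint closed sets of states $S_1,\dots,S_M$. The circuit *holds* them for a time $T$ if, for each $m$, some initial distribution on $S_m$ keeps the state in $S_m$ throughout $[0,T]$ with probability at least $1/2$. During this period the input is deterministic and the same for all $m$.

## IV. Finite timescale separation and storage capacity

### A. A bound for all leaky rules

Fix any norms on the activities and on the plastic variables. Suppose that:

- values of $\gamma$ in different memories are more than $\Delta$ apart;
- over the union of the memories, $\gamma$ has diameter at most $\Gamma$ and $x$ has diameter at most $X$;
- $F$ is $\Lambda$-Lipschitz on that union.

We choose a dynamic range $K$ and define a forgetting time $\tau_f$ by
$$K\ge\frac1\Delta\left(\Gamma+\frac{\Lambda X}{R-1}\right),\qquad \tau_f=\tau_p\ln K.\tag{2}$$
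The memories are held *at power* $P$ if, on the same event of probability at least $1/2$, the mean of $|u|^2$ is at most $P$ in every window $[j\tau_f,(j+1)\tau_f]\subset[0,T]$.

**Result 1.** *If Eq. (1) holds $M$ such memories at power $P$ for a time $T\ge\tau_f$, then*
$$\sqrt{\ln M}+\sqrt{\ln\lfloor T/\tau_f\rfloor}\le\sqrt{\frac{P\,\tau_f}{4D\tau}}+2.\tag{3}$$

The reason is that the state is a filter of the total input, current plus noise. The filter forgets its initial condition, at resolution $\Delta$, within a time $\tau_f$. The identity of the memory must therefore pass through the noise once per window (Appendix A).

For the bistable circuit of Ref. [1], Eq. (3) links the two separations $\tau_h\gg\tau_p\gg\tau$. At bounded $P/D$ and $K$, holding either state through a stimulus of duration $\tau_h$ requires $\tau_p/\tau$ to be at least of order $\ln(\tau_h/\tau_p)$.

### B. Sequence information proportional to the timescale ratio

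We now construct a circuit that meets Eq. (3) up to a constant. It has $N'=\lfloor N/2\rfloor$ target populations and $G$ groups of $q=\lfloor N'/G\rfloor$ source populations. Sources receive no recurrent current. Target $i$ receives $u_i=\sum_jA_{ij}x_j$.

We call the $q$ synapses from one group to one target a *branch*. They compete for a total weight $\varepsilon=G^{-1/2}$:
$$A_{ij}=\varepsilon\,\frac{e^{\gamma_{ij}}}{\sum_{j'\text{ in the group of }j}e^{\gamma_{ij'}}},\qquad \tau_p\dot\gamma_{ij}=-\gamma_{ij}+p\,x_ix_j.\tag{4}$$
This is the rule and exponential gain of Ref. [1], applied per synapse, with the normalization of exponentiated gradient descent [10]. Selecting one element per group is the idea behind sparse superposition codes [11].

There is one stimulus per synapse, $L=N'Gq$ in all. Stimulus $(i,j)$ occupies an interval $6\tau_p$. It sets $h_i=h_j=\sqrt D$ for the first $\varepsilon\tau_p$, and is zero otherwise. Initially $x=0$, with $\gamma=pD\varepsilon/2$ on the first synapse of each branch and $\gamma=0$ on the others.

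A sequence $\mathcal H$ presents every stimulus exactly once, so sequences differ only in order. Let $m(\mathcal H)$ list the last synapse addressed in each branch. It takes $M=q^{N'G}$ values.

**Result 2.** *Fix $\alpha\in(0,1)$ and $\lambda>0$. For large $N$ and $\ln^4N\le R\le N^\alpha$, there are $G$, $p$ and sets $S_m$ admitting $K=e$ such that:*

1. *$\ln M\ge NR/C_1$, where $C_1$ depends only on $\alpha$ and $\lambda$.*
2. *For every $\mathcal H$, with probability $1-O(1/N)$, the circuit stays in $S_{m(\mathcal H)}$ at power $ND$ for a time $N^\lambda\tau_p$ after the sequence ends.*
3. *For uniformly random $\mathcal H$, an activity recording of length $3\tau_p$ in that period has mutual information at least $(1-o(1))\ln M$ with $\mathcal H$.*

The proof is in Appendix B. For the same $P$ and $K$, Eq. (3) gives $\ln M\le(1+o(1))NR/4$. The optimal capacity in this regime is therefore $\Theta(N\tau_p/\tau)$.

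## V. Weak plastic couplings and optimal retention

### A. Effective dynamics with fluctuations

An average over a time $\tau_p$ fluctuates by order $R^{-1/2}$. To keep these fluctuations as $R\to\infty$, we take plastic couplings of the same order. We fix $N$, $n$, the initial state and a constant input, and set
$$u=\hat A_0x+R^{-1/2}\hat A_1(\gamma)x,\qquad F=\sqrt R\,F_0.\tag{5}$$
We assume that $\hat A_0-\mathbb 1$ is stable and that $\hat A_1$ is bounded and Lipschitz. Let $\langle\cdot\rangle$ denote the stationary average of the circuit with $\hat A_1=0$. The components of $F_0$ are linearly independent polynomials with $\langle F_0\rangle=0$. A nonzero mean can be absorbed into $\gamma$.

In this section $P$ bounds the mean power of the plastic current alone, $\langle|\hat A_1(\gamma)x|^2\rangle/R\le P$ for all $\gamma$. We keep fixed the quantity
$$B=\frac{P\,\tau_p}{2D\tau}.\tag{6}$$
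Appendix C shows that, in the time $s=t/\tau_p$, an invertible linear image $\eta$ of $\gamma$ converges in law to the solution of
$$d\eta=[-\eta+v(\eta)]\,ds+\sqrt2\,dW,\qquad |v|\le\sqrt{2B}.\tag{7}$$
The rule and the static connectivity determine the shape of $v$, but cannot raise the bound on its size.

**Result 3.** *Suppose that Eq. (7) holds $M$ disjoint closed subsets of the ball $|\eta|\le\rho$ for a time $T\ge\tau_0$, where $\tau_0=2\tau_p\ln(2+\sqrt{2B}+\rho)$. Then*
$$\sqrt{\ln M}+\sqrt{\ln\lfloor T/\tau_0\rfloor}\le\sqrt B+3.\tag{8}$$

No gap between the memories is required, and their range enters only through $\tau_0$. Comparison with Eq. (3) shows that the effective window is $2\tau_p$.

### B. Optimality of the Hebbian rule at high load

Take $\hat A_0=0$ and $h=0$. Connect a central population $0$ reciprocally to populations $b=1,\dots,M$ through
$$A_{0b}=A_{b0}=\sqrt{\frac BR}\,\frac{e^{\gamma_b}}{\sum_{b'}e^{\gamma_{b'}}},\qquad\tau_p\dot\gamma_b=-\gamma_b+p\,x_0x_b,\tag{9}$$
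with $p=\kappa\sqrt{2R}/D$. This circuit has the form (5), and its power is at most $2BD/R$, in agreement with Eq. (6). Define
$$E(B,I)=\begin{cases}(\sqrt B-\sqrt I)^2,& B/4\le I\le B,\\ B/2-I,&0\le I\le B/4.\end{cases}$$

**Result 4.** *Fix $\delta>0$. Let $B$ be large, $2\le M\le e^{(1-\delta)B}$ and $\kappa\ge\ln(4M\sqrt{2B})$. Then the limit (7) of circuit (9) holds $M$ memories inside the ball of radius $e^B$, for a time $T$ with*
$$\ln(T/\tau_p)\ge E(B,\ln M)-O(\sqrt B).$$

The proof is in Appendix D. Now consider the limits of all circuits (5) with a given $B$ and with memories in that ball. For $B/4\le\ln M\le(1-\delta)B$, Results 3 and 4 give the longest possible lifetime:
$$\ln\frac{T_{\max}}{\tau_p}=\left(\sqrt{\frac{P\tau_p}{2D\tau}}-\sqrt{\ln M}\right)^2+O(\sqrt B).\tag{10}$$
Thus $B$ is the storage capacity, in nats, to leading order. Higher-order rules, nonlocal rules and tuned static connectivity cannot improve on the Hebbian circuit in this range.

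## VI. Discussion

The separation $\tau_p\gg\tau$, which makes the model of Ref. [1] solvable, also sets how much its plasticity can store. Adding plastic variables can raise the capacity from one bit to order $N\tau_p/\tau$ bits. With bounded power per population and bounded dynamic range, no leaky rule does better.

These conclusions rely on the leak, and do not cover synapses that are bistable through their own biochemistry. Lifetime here means the time to leave a memory set. The readout in Result 2 is a recording, whereas Ref. [1] uses a single activity sample. It recovers part of the ordering, not all of it.

The constant $2\tau_p$ is established only when $R\to\infty$ is taken first. For $\ln M<B/4$, our upper and lower lifetime exponents differ by up to a factor of two. Closing this gap, and finding the best constant at strong coupling, remain open.

## Appendix A: Gaussian estimates and proof of Result 1

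In all appendices we use units $\tau=D=1$. Let $\Phi$ be the standard normal distribution function and set $\Psi_a(r)=\Phi(\Phi^{-1}(r)+a)$. This function is increasing. It is also concave, since its derivative $\exp[-a\Phi^{-1}(r)-a^2/2]$ decreases.

The first lemma is a standard change of measure. Its discrete-time version is the composition rule of Gaussian differential privacy [12].

**Lemma 1.** *Let $b$ be non-anticipating on a finite interval, with $\int|b|^2\le a^2$ almost surely. If a set of paths $\mathcal E$ has Wiener measure $r$, then $\Pr(W+\int b\in\mathcal E)\le\Psi_a(r)$.*

*Proof.* Extend $b$ over one more unit of time so that $\int|b|^2=a^2$ exactly. By Novikov's criterion, $Z=\int b\cdot dW$ satisfies $\mathbb Ee^{\theta Z}=e^{\theta^2a^2/2}$ for all $\theta$. Hence $Z\sim\mathcal N(0,a^2)$.

Let $Q$ have density $e^{-Z-a^2/2}$. Under $Q$, the process $W+\int b$ is a Brownian motion by Girsanov's theorem, and $Z\sim\mathcal N(-a^2,a^2)$. By the Neyman–Pearson lemma, the most probable event of $Q$-measure $r$ has the form $\{Z>t\}$. Its probability is $\Psi_a(r)$. ∎

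**Lemma 2.** *Suppose that memory $m$, given its past up to window $j$, survives that window with probability at most $\Psi_a(r_{mj})$, where the numbers $r_{mj}$ satisfy $\sum_mr_{mj}\le1$. If each of $M\ge2$ memories survives $J\ge1$ windows with probability at least $1/2$, then*
$$\sqrt{\ln M}+\sqrt{\ln J}\le a/\sqrt2+2\sqrt{\ln2}.$$

*Proof.* Some $m$ has $J^{-1}\sum_jr_{mj}\le1/M$. The arithmetic–geometric mean inequality and concavity give
$$\tfrac12\le\prod_j\Psi_a(r_{mj})\le\Psi_a(1/M)^J.$$
Write $z(r)=\Phi^{-1}(1-r)$ and $r_J=1-2^{-1/J}\le\min(1/2,1/J)$. The inequality then reads $z(1/M)+z(r_J)\le a$.

It remains to show that $\sqrt{2\ln(1/r)}\le z(r)+\sqrt{2\ln2}$ for $r\le1/2$. Let $g(z)=\sqrt{-2\ln\Phi(-z)}$. Then $g'=\mu/g$, where $\mu$ is the mean of a standard normal variable conditioned to exceed $z$. Jensen's inequality gives $e^{g\mu}\le e^{g^2/2}/\Phi(-z)=e^{g^2}$. So $g'\le1$, and $g(z)\le z+g(0)$ for $z\ge0$. ∎

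*Proof of Result 1.* Within a window, put $y=W+\int u\,dt/\sqrt2$. Then $dx=(-x+h)dt+\sqrt2\,dy$, so the trajectory is a continuous function of $y$ and of the starting state $\omega$. Let $\mathcal E_{mj}(\omega)$ be the set of paths $y$ that keep it in $S_m$ throughout window $j$.

Suppose that one path lies in both $\mathcal E_{mj}(\omega)$ and $\mathcal E_{m'j}(\omega')$. At time $t$ into the window, the two activities differ by at most $Xe^{-t}$. The final values of $\gamma$ therefore differ by at most
$$e^{-\tau_f/R}\Gamma+\frac{\Lambda X}R\int_0^{\tau_f}e^{-(\tau_f-t)/R-t}dt\le\frac1K\left(\Gamma+\frac{\Lambda X}{R-1}\right)\le\Delta.$$
This forces $m=m'$.

Let $r_{mj}$ be the supremum over $\omega\in S_m$ of the Wiener measure of $\mathcal E_{mj}(\omega)$. Disjointness holds for every choice of starting states, so $\sum_mr_{mj}\le1$.

Take $b=u/\sqrt2$ until $\int|b|^2$ reaches $a^2=P\tau_f/2$, and $b=0$ afterwards. If the window respects the power constraint, then $y=W+\int b$. Lemma 1, applied conditionally on the past, bounds the probability of surviving the window by $\Psi_a(r_{mj})$. Lemma 2 with $J=\lfloor T/\tau_f\rfloor$ gives Eq. (3). ∎

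We will also need a tail bound for the *unit Ornstein–Uhlenbeck (OU) process*, $d\zeta=-\zeta\,dt+\sqrt2\,dW$ with $\zeta(0)=0$:
$$\Pr\Big(\max_{[0,t]}\zeta\ge z\Big)\le e\,(1+tz^2)\,e^{-z^2/2}.\tag{A1}$$
Indeed, $\zeta(t)$ has the law of $e^{-t}W(e^{2t}-1)$ as a process. On an interval of length $z^{-2}$, the Brownian maximal inequality bounds the probability by $\exp(-z^2e^{-2/z^2}/2)\le e^{1-z^2/2}$. Summing over intervals gives Eq. (A1).

## Appendix B: Proof of Result 2

Set $G=\lfloor R/(C_0\ln N)\rfloor$, with $C_0=C_0(\lambda)$ chosen below, and $p=30\ln N/\varepsilon$. For large $N$,
$$\varepsilon\ln N\to0,\qquad \frac{\ln N}R\le\frac{\varepsilon^2}{C_0},\qquad q\ge N^{1-\alpha}.$$
Claim 1 follows from $\ln M=N'G\ln q$.

Fix $\mathcal H$. The sequence and the retention period together last at most $N^{\lambda+4}$. Write $c=\gamma/p$, and let $\pi(t)$ indicate that a pulse is on. Define the filters
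$$\mathcal Ff(t)=\frac1R\int_0^te^{-(t-t')/R}f(t')\,dt',\qquad \bar f(t)=\int_0^te^{-(t-t')}f(t')\,dt'.$$
Pulses last $\varepsilon R$ and start $6R$ apart. Hence $\mathcal F\pi$ and $\mathcal F\bar\pi$ are $O(\varepsilon)$, and $\mathcal F|\bar h_i-h_i|=O(1/R)$ for every population.

We compare the circuit with a reference system $(x^*,c^*)$ that has the same noise and inputs, but prescribed weights $A^*(t)$. In each branch, $A^*$ puts weight $\varepsilon$ on one *designated* synapse. This is initially the first synapse, and becomes the addressed one at the onset of each pulse to that branch. The process $x^*$ is Gaussian, and its sources coincide with the true ones.

**Means.** The covariance $C_{ij}$ of $x_i^*$ and $x_j$ obeys $\dot C_{ij}=-2C_{ij}+A^*_{ij}(1-e^{-2t})$. Integration by parts gives $\mathcal FC_{ij}=\mathcal FA^*_{ij}/2+O(\varepsilon/R)$. Also $\mathbb Ex_j=\bar h_j\le\bar\pi$, and $\mathbb Ex_i^*=\bar h_i+O(\varepsilon)$. Therefore $\mathbb Ec^*=c^0+O(\varepsilon^2)$, where
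$$R\,\dot c^0_{ij}=-c^0_{ij}+A^*_{ij}/2+h_ih_j,\qquad c^0(0)=c(0).$$

We show by induction that $\|c^0-A^*/2\|_\infty\le0.01\varepsilon$ at the end of every stimulus interval. If this holds before a pulse, then at the end of the pulse the addressed synapse has $c^0\ge0.98\varepsilon$. Its competitors have $c^0\le0.51\varepsilon$. The deviation from $A^*/2$ is at most $1.51\varepsilon$, and the pause multiplies it by $e^{-(6-\varepsilon)}$. This closes the induction.

During the pause, the lead of the designated synapse relaxes toward $\varepsilon/2$. That lead is therefore always at least $0.47\varepsilon$, except in the addressed branch during its pulse.

**Fluctuations.** We use Gaussian concentration [13]: a $k$-Lipschitz function of white noise deviates from its mean by more than $k\sqrt{2\ell}$ with probability at most $2e^{-\ell}$.

Every row of $A^*$ has Euclidean norm one. So $Y=x_i^*\pm x_j$ is an affine function of the noise whose linear part has $L^2$ operator norm at most $3\sqrt2$. Thus $\sqrt{\mathcal FY^2(t)}$ is $3\sqrt{2/R}$-Lipschitz, and its second moment is $O(1)$. By polarization, for $1\le\ell\le R$,
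$$|c^*_{ij}(t)-\mathbb Ec^*_{ij}(t)|\le C\sqrt{\ell/R}$$
with probability at least $1-4e^{-\ell}$, where $C$ is absolute. Take $\ell=(\lambda+8)\ln N$, and choose $C_0$ so that the right side is at most $0.005\varepsilon$. A union bound covers all synapses and integer times.

The following are all unit OU processes: the centered sources, the targets' responses to their own noise, and the centered currents of each target under each of the at most $L+1$ configurations of $A^*$. There are polynomially many of them. By Eq. (A1), $\|x^*\|_\infty\le X_0=O(\sqrt{\ln N})$ at all times, with probability $1-O(1/N)$.

Between integer times, $c^*$ and $c^0$ then move by $O(X_0^2/R)=O(\varepsilon^2)$. Hence $\|c^*-c^0\|_\infty\le0.01\varepsilon$ at all times.

During retention, the root mean square of $u_i^*$ over a window of length $R$ has second moment at most $1+\varepsilon^2$ and is $\sqrt{2/R}$-Lipschitz. All these mean squares are therefore at most $3/2$, with probability $1-O(1/N)$. We work on the intersection of these events.

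**The true circuit.** Consider times before $\|c-c^*\|_\infty$ first reaches $0.01\varepsilon$. The designated synapses lead by at least $0.43\varepsilon$, with the same exception as above. By the choice of $p$,
$$\sum_j|A_{ij}-A^*_{ij}|\le2\varepsilon\pi(t)+N^{-10}.$$
It follows that $|x_i-x_i^*|\le X_0(2\varepsilon\bar\pi+N^{-10})$, and so
$$\|c-c^*\|_\infty=O(X_0^2\varepsilon^2)=o(\varepsilon).$$
The threshold $0.01\varepsilon$ is therefore never reached.

Let $A^{(m)}$ be the designated weights of memory $m$. During retention the state lies in
$$S_m=\{\|c-A^{(m)}/2\|_\infty\le0.03\varepsilon,\ \|x\|_\infty\le X_0+1\},\qquad m=m(\mathcal H),$$
and the power is at most $2N'\le N$.

In supremum norms and in units of $c$, Eq. (2) applies with $\Delta=0.43\varepsilon$, $\Gamma=0.56\varepsilon$ and $\Lambda X/(R-1)=O(\varepsilon^2)$. So $K=e$ is admissible, which proves claim 2.

Finally, filtering the products $x_ix_j$ over a recording of length $3R$ reproduces $c$ to within $0.53e^{-3}\varepsilon<0.03\varepsilon$. This identifies $m$. For a uniform order, $m(\mathcal H)$ is uniform, and Fano's inequality gives claim 3. ∎

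## Appendix C: The weak-coupling limit and proof of Result 3

**Derivation of Eq. (7).** We use the standard corrector method [14]. Let $\mathcal L$ be the generator of the static circuit. It preserves the polynomials of degree at most $d$. By ergodicity its kernel there consists of the constants, so its range consists of all the centered polynomials. Hence $\mathcal L\chi=-F_0$ has a polynomial solution. The matrix $\Sigma=\langle\nabla\chi\nabla\chi^{\mathsf T}\rangle$ is positive definite, because the components of $F_0$ are linearly independent.

Itô's formula gives
$$\gamma(Rs)=\gamma(0)+\int_0^s[-\gamma+\nabla\chi(x)\hat A_1(\gamma)x]\,ds'+\mathcal M(s)-R^{-1/2}\big[\chi(x)\big]_0^{Rs}.$$
Here $\mathcal M$ is a continuous martingale with bracket $2\int_0^s\nabla\chi\nabla\chi^{\mathsf T}ds'$.

For large $R$, a quadratic Lyapunov function bounds all moments of the supremum of $|x|$ over unit time intervals, uniformly. The last term therefore vanishes in probability, uniformly on bounded intervals of $s$. Kolmogorov's criterion gives tightness of the rest.

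The difference between $x$ and the stationary static process driven by the same noise solves a stable linear equation with forcing $O(R^{-1/2}|x|)$. The ergodic theorem thus gives $\int_0^sg(x)\,ds'\to s\langle g\rangle$ in probability, for every polynomial $g$.

In particular the bracket converges to $2\Sigma s$, so $\mathcal M$ converges to a Brownian motion with covariance $2\Sigma$. By tightness and the Lipschitz property, we may freeze $\gamma$ on short intervals and average the drift. Every limit of $\eta=\Sigma^{-1/2}\gamma$ then solves Eq. (7) with
$$v=\Sigma^{-1/2}\langle\nabla\chi\,\hat A_1(\gamma)x\rangle.$$
This drift is Lipschitz, so the limit is unique.

For a unit vector $\nu$ we have $\langle|\nabla\chi^{\mathsf T}\Sigma^{-1/2}\nu|^2\rangle=1$. The Cauchy–Schwarz inequality then gives
$$(\nu\cdot v)^2\le\langle|\hat A_1x|^2\rangle\le PR=2B.$$

**Proof of Result 3.** We use an interpolating coupling of the kind developed in Refs. [15, 16]. Put $a=\sqrt{2B}$ and $s_0=2\ln(2+a+\rho)$.

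In a window of length $s_0$, write $\eta=\zeta+\mu$, where $\zeta$ is a vector of independent unit OU processes. Then $\dot\mu=-\mu+v$ and $\mu(0)=\eta(0)$, so $|\mu|\le a+\rho e^{-s}$.

Let $\theta=\sinh s/\sinh s_0$ and $\tilde\eta=\zeta+\theta\mu$. Then $\tilde\eta(0)=0$, $\tilde\eta(s_0)=\eta(s_0)$, and
$$d\tilde\eta=-\tilde\eta\,ds+\sqrt2\,(dW+b\,ds),\qquad |b|=\frac{|\dot\theta\mu+\theta v|}{\sqrt2}\le\frac{ae^s+\rho}{\sqrt2\sinh s_0}.$$
By the choice of $s_0$,
$$\|b\|_{L^2}\le\frac a{\sqrt{1-e^{-2s_0}}}+\frac{\rho\sqrt{s_0/2}}{\sinh s_0}\le a+1.$$

The endpoint $\tilde\eta(s_0)$ is the same function of $W+\int b$ as $\zeta(s_0)$ is of $W$. Lemma 1 therefore bounds the probability of ending the window in $S_m$ by $\Psi_{a+1}(r_m)$, where $r_m=\Pr(\zeta(s_0)\in S_m)$. The $r_m$ sum to at most one. Lemma 2 gives Eq. (8), since $1/\sqrt2+2\sqrt{\ln2}<3$. ∎

## Appendix D: Proof of Result 4

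For circuit (9), the corrector is $\chi_b=\kappa x_0x_b/\sqrt2$, and $\Sigma=\kappa^2\mathbb 1$. Hence $\eta=\gamma/\kappa$ and
$$v_b(\eta)=a\,\frac{e^{\kappa\eta_b}}{\sum_{b'}e^{\kappa\eta_{b'}}},\qquad a=\sqrt{2B}.$$
Let $\mathbf e_m$ be the $m$th coordinate vector. Start from $\eta=a\mathbf e_m$ and define
$$S_m=\{\eta_m-\eta_b\ge1\text{ for all }b\ne m,\ \|\eta\|_\infty\le2a+1\}.$$
For large $B$, these sets lie in the ball of radius $e^B$.

On $S_m$ we have $\|v-a\mathbf e_m\|_\infty\le aMe^{-\kappa}\le1/4$. Until it exits, $\eta$ is therefore within $1/4$ of $a\mathbf e_m+\zeta$ in each coordinate, with $\zeta$ as in Appendix C. Put $a'=a-2$. No exit can occur while
$$\|\zeta\|_\infty<a,\qquad\zeta_b-\zeta_m<a'\quad\text{for all }b\ne m.\tag{D1}$$

We bound violations of (D1) as in the classical analysis of orthogonal signals [9]. Set $z=\sqrt{2\ln M}<a'$ and $E'=E(a'^2/2,\ln M)$. Every unit linear combination of the $\zeta_b$ is a unit OU process, and all the levels used below are at most $a$. By Eq. (A1), each probability below is at most the stated value times $e(1+a^2T/\tau_p)$.

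- The first condition contributes $2Me^{-a^2/2}\le2e^{-E'}$.
- If $z\le a'/2$, the second contributes $Me^{-a'^2/4}=e^{-E'}$.
- If $z>a'/2$, put $\beta=a'-z<z$. A violation of the second condition implies either $\zeta_m\le-\beta$ or
$$z\zeta_b-\beta\zeta_m=z(\zeta_b-\zeta_m)+(z-\beta)\zeta_m\ge z^2+\beta^2.$$
These events contribute $e^{-\beta^2/2}+Me^{-(z^2+\beta^2)/2}=2e^{-E'}$.

The exit probability is thus at most $4e(1+a^2T/\tau_p)e^{-E'}$. For large $B$, this is below $1/2$ when $T=\tau_pe^{E'}/(50a^2)$. Since $E'=E(B,\ln M)-O(\sqrt B)$, the result follows. ∎

## References

[1] G. Barzon, D. M. Busiello, and G. Nicoletti, *Plasticity-induced multistability on fast and slow timescales enables optimal information encoding and spontaneous sequence discrimination*, arXiv:2509.13867 (2025); revised as *Plasticity timescale drives distinct computational roles in excitatory-inhibitory circuits*.

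[2] G. Mongillo, O. Barak, and M. Tsodyks, Science **319**, 1543 (2008).

[3] Y. Mi, M. Katkov, and M. Tsodyks, Neuron **93**, 323 (2017).

[4] Y. Wei and A. Koulakov, *Long-term memory stabilized by noise-induced rehearsal*, arXiv:1205.7085.

[5] Y. Burak and I. R. Fiete, Proc. Natl. Acad. Sci. USA **109**, 17645 (2012).

[6] O. O. Koyluoglu, Y. Pertzov, S. Manohar, M. Husain, and I. R. Fiete, eLife **6**, e22225 (2017).

[7] K. Tanabe, *Thermodynamic limits of information storage under persistent noise*, arXiv:2611.35518 (2026).

[8] C. E. Shannon, Bell Syst. Tech. J. **38**, 611 (1959).

[9] R. G. Gallager, *Information Theory and Reliable Communication* (Wiley, 1968), Ch. 8.

[10] J. Kivinen and M. K. Warmuth, Inf. Comput. **132**, 1 (1997).

[11] A. Joseph and A. R. Barron, IEEE Trans. Inf. Theory **58**, 2541 (2012).

[12] J. Dong, A. Roth, and W. J. Su, J. R. Stat. Soc. B **84**, 3 (2022).

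[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013), Ch. 5.

[14] G. A. Pavliotis and A. M. Stuart, *Multiscale Methods: Averaging and Homogenization* (Springer, 2008).

[15] M. Arnaudon, A. Thalmaier, and F.-Y. Wang, Bull. Sci. Math. **130**, 223 (2006).

[16] J. Bok, W. Su, and J. M. Altschuler, *Shifted interpolation for differential privacy*, arXiv:2403.00278 (2024).
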